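\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\High}{\mathrm{High}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\title{The Number of Proportional Constraints Needed for\\
Ranking under Intersectional Implicit Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportional representation can undo multiplicative implicit bias against one group. With $p$ overlapping groups, constraints on the groups alone are known to fail, while for subset selection constraints on all $2^p$ intersections succeed. We ask how many constraints are needed. A policy maker fixes a list of categories, each an arbitrary Boolean combination of the groups. Every category and its complement must be proportionally represented in every prefix of the ranking. The bias factor of each group is only known to lie in $[\beta,1]$. We measure the fraction of the optimal latent utility recovered on large pools, in the worst case over pool compositions and bounded i.i.d.\ utilities.

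For every $\beta<1$, recovering any fixed fraction takes $\Omega((2/(1+\beta))^p)$ categories, and $O(p^2\beta^{-p}/\eps^2)$ categories recover a $1-\eps$ fraction. The problem has a phase transition. If $\beta>3-2\sqrt2$, then exponentially fewer than $2^p$ categories recover almost everything. If $\beta$ is at most an absolute constant ($10^{-8}$ in our proof), then every list needs $2^p/\mathrm{poly}(p)$ categories to recover a fixed fraction. For lists that treat the groups symmetrically, this holds for all $\beta<3-2\sqrt2$. Finally, for the list of all intersections of at most $r$ groups, we find the exact value of $r/p$ at which the recovered fraction jumps from $0$ to $1$ as $p\to\infty$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}
People who evaluate others often undervalue the members of some social groups without meaning to~\cite{GB95}. Such gaps have been measured in peer review~\cite{WW97} and in the screening of job applications~\cite{BM04}. They harm the candidates who are passed over, and also the institution that wanted the best candidates. Many candidates belong to several affected groups, and the disadvantages they face can compound~\cite{King88,Cre89}.

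Take hiring as an example. A recruiter ranks the applicants, and those near the top receive most of the attention. A policy maker cannot see the true quality of the applicants, but can demand that certain categories of them be represented, as the Rooney Rule does. Kleinberg and Raghavan~\cite{KR18} modeled bias as a factor that scales down the perceived utility of one group, and showed that such a demand can raise the true, or \emph{latent}, utility of a shortlist. Celis, Mehrotra and Vishnoi~\cite{CMV20} took up rankings. For one affected group and uniform utilities, they proved that giving the group its proportional share of every prefix recovers almost all of the latent utility. The appeal of this rule is that it needs no estimate of the bias.

They also proposed a model with $p$ overlapping groups, in which the bias factors of a candidate's groups multiply. For subset selection in this model, Mehrotra, Pradelski and Vishnoi~\cite{MPV22} showed that constraints on the $p$ groups can lose a constant fraction of the utility, and that near-proportional constraints on all $2^p$ intersections lose almost none. This leaves an exponential gap. The bias has only $p$ parameters, so one could hope that a short, well-chosen list of categories does the work of all $2^p$.

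\emph{How many categories must be proportionally represented in order to undo intersectional implicit bias?}

\subsection{Our contributions}
We allow a category to be any Boolean combination of the groups. The list is fixed before the applicant pool is known, as in a statute. Each category and its complement must then receive their proportional shares of every prefix. All bias factors lie in $[\beta,1]$. A list is judged by the fraction of the optimal latent utility that it guarantees on large pools, in the worst case over pool compositions and bounded i.i.d.\ utilities.

We first show that no short list exists, however mild the bias. Guaranteeing any fixed fraction requires $\Omega((2/(1+\beta))^p)$ categories. About $\beta^{-p}$ categories suffice to recover almost everything. Together with the trivial bound $2^p$, this determines the exponential growth rate within a constant factor for all $\beta$ (Theorem~\ref{thm:exp}).

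We then show that the problem has a phase transition (Theorem~\ref{thm:phase}). When $\beta>3-2\sqrt2\approx0.17$, a list exponentially shorter than $2^p$ recovers almost everything. When $\beta\le10^{-8}$, no list can improve on $2^p$ by more than a polynomial factor and still guarantee a fixed fraction. For lists that are invariant under relabeling the groups, this is so for every $\beta<3-2\sqrt2$. For unrestricted lists we do not locate the transition exactly.

Finally, we settle the most natural family of lists, that of all intersections of at most $r$ groups. As $p\to\infty$, its guarantee tends to $0$ if $r/p$ stays below an explicit threshold $\rho(\beta)$, and to $1$ if $r/p$ stays above it (Theorem~\ref{thm:order}). For instance, $\rho(1/2)\approx0.67$, and $\rho(\beta)=1$ exactly when $\beta\le3-2\sqrt2$.

The lower bounds hold already for subset selection. The upper bounds hold for rankings under a broad class of position discounts, including DCG.

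\subsection{Related work}
The closest results are those of \cite{CMV20} and \cite{MPV22} described above. The negative result of \cite{MPV22} concerns only constraints on the groups themselves, and exhibits utility ratios as low as $8/9$. It allows arbitrary quota levels and holds for uniform utilities, so it is not implied by our results. To our knowledge, no lower bound for general lists of categories was known. Smirnov, Lemmerich and Strohmaier~\cite{SLS20} observed that a quota on one attribute can hurt a subgroup defined by a second, correlated attribute. Constraints have also been studied under group-dependent noise~\cite{EGGL20} and for submodular objectives~\cite{MV23}. The problem of computing a constrained ranking is treated in~\cite{CSV18}, and we do not address it.

Our proofs borrow several tools. The trace bound on rank is standard; see Alon~\cite{Alon09}. Approximation by randomly sampled parities is due to Bruck and Smolensky~\cite{BS92}, and our hashing step adapts the null-space argument of Berinde et al.~\cite{BGIKS08}. The use of analytic continuation in Theorem~\ref{thm:phase}(b) is in the spirit of work on population recovery~\cite{MS13,DOS17}. The interpolation nodes in Theorem~\ref{thm:order} follow the limiting distribution of the zeros of discrete Chebyshev polynomials, found by Rakhmanov~\cite{Rak96}. We write it as a mixture of arcsine laws, following Kuijlaars and Van Assche~\cite{KV99}.

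\section{Ranking problem, bias model, and interventions}
\subsection{Ranking problem}
There are $m$ candidates with latent utilities $w_1,\dots,w_m$. A ranking $\pi$ lists $n$ distinct candidates. Given position discounts $v_1\ge\dots\ge v_n\ge0$ with $v_1>0$, its latent utility is
\[
\cW(\pi,w):=\sum_{j=1}^n v_j\,w_{\pi(j)}.
\]
We write $\pi^\star$ for a maximizer. Constant discounts give subset selection.

\subsection{Groups and a model for implicit bias}
The \emph{type} of a candidate is the vector $x\in X:=\{0,1\}^p$ of their group memberships. As in \cite{CMV20}, a candidate $i$ of type $x$ has observed utility
\[
\hat w_i:=b(x)\,w_i,\qquad b(x):=\prod_{s=1}^p\beta_s^{x_s}.
\]
For $\beta\in(0,1)$, let $\cB(\beta)$ be the set of such functions $b$ with every $\beta_s\in[\beta,1]$.

An \emph{instance} consists of a bias $b\in\cB(\beta)$, a distribution $\mu$ on $X$, a distribution $\cD$ on $[0,1]$ with positive mean, a selection rate $\tau\in(0,1/2]$, and a vector of discounts for each $n$. The pool of size $m$ has $\mu(x)m$ candidates of type $x$, rounded up or down. Their latent utilities are i.i.d.\ from $\cD$, and $n=\lfloor\tau m\rfloor$. With $\Delta:=\lceil n^{2/3}\rceil$, we assume that
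\begin{equation}\label{eq:disc}
\sum\nolimits_{j\le\Delta}v_j=o\Big(\sum\nolimits_{j\le n}v_j\Big).
\end{equation}
This holds for constant discounts, for DCG ($v_j=1/\log(j+1)$), and for $v_j=j^{-c}$ with $0<c<1$.

\subsection{Intervention constraints}
A \emph{category} is a set $A\subseteq X$, and a \emph{list} $\cA$ is a family of categories. A ranking is \emph{feasible} if
\begin{equation}\label{eq:cons}
\big|\,\#\{j\le k:\ \pi(j)\text{ has its type in }A\}-\mu(A)\,k\,\big|\le\Delta
\qquad\text{for all }A\in\cA,\ k\le n.
\end{equation}
This is the proportional prefix constraint of \cite{CMV20}, imposed on $A$ and on its complement. The tolerance $\Delta$ absorbs rounding and sampling error. The ranker returns a feasible ranking $\tilde\pi$ that maximizes $\cW(\cdot,\hat w)$. Our results hold for every way of breaking ties. The \emph{guarantee} of $\cA$ is
\[
\cR(\cA,\beta):=\inf_{\text{instances}}\ \liminf_{m\to\infty}\ \frac{\eE\,\cW(\tilde\pi,w)}{\eE\,\cW(\pi^\star,w)}.
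\]
A list is \emph{symmetric} if every permutation of the $p$ groups maps it to itself.

\section{Theoretical results}
\noindent{\bf Notation.}
Let $V\subseteq\mathbb R^X$ be the span of the constant function and the indicators of the categories, so $\dim V\le|\cA|+1$. A vector $\psi\in V^\perp$ describes a transfer of positions between types that no constraint can see. A \emph{circuit} is a nonzero $\psi\in V^\perp$ whose support is minimal under inclusion. We put $\lambda:=\sqrt\beta$ and $\beta_c:=3-2\sqrt2$. Note that $1-\beta>2\lambda$ if and only if $\beta<\beta_c$.

\subsection{Exponentially many categories are necessary}
\begin{theorem}\label{thm:exp}
Let $p\ge1$ and $\beta,\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] Every list with $\cR(\cA,\beta)\ge\eps$ satisfies
$\displaystyle |\cA|+1\ge\frac{\eps^4}{33^2}\Big(\frac{2}{1+\beta}\Big)^p$.
\item[(b)] Some list of size $O(p^2\beta^{-p}/\eps^2)$ has $\cR(\cA,\beta)\ge1-\eps$.
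\end{enumerate}
\end{theorem}
Here $\beta^{-p}$ is the largest compounded bias that a candidate can face. For $\beta\ge1/2$, the number of categories needed is thus a constant power of this quantity, up to factors polynomial in $p/\eps$.

\smallskip\noindent\emph{Proof sketch.}
Suppose that the pool contains only the types in a circuit $\psi$. The ranker can then move only along $\psi$, and gains in proportion to $\ip\psi b$ by doing so. If this gain is much larger than $b$ on most of the types that lose positions, the ranker will discard even their best members. A good list must avoid this, which forces $V$ to approximate every bias function within a constant factor. A rank bound gives (a). For (b), we approximate the bias functions by random parities. The proof is in Section~\ref{sec:exp}.

\subsection{A phase transition in the strength of the bias}
The base of the exponential in Theorem~\ref{thm:exp}(a) is below $2$ for every $\beta>0$. This leaves open whether an exponential saving over $2^p$ is always possible. The answer depends on $\beta$.

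\begin{theorem}\label{thm:phase}
Fix $\beta,\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\beta>\beta_c$, there is $c=c(\beta)>0$ such that, for all large $p$, some list of size at most $(2-c)^p$ has $\cR(\cA,\beta)\ge1-4/(p-1)$.
\item[(b)] If $\beta\le10^{-8}$, then for all $p$ every list with $\cR(\cA,\beta)\ge\eps$ satisfies
\[
|\cA|+1\ge 2^p/(p+1)^{C\log(2/\eps)},
\]
where $C$ is an absolute constant.
\item[(c)] If $\beta<\beta_c$, then for all large $p$ every symmetric list with $\cR(\cA,\beta)\ge\eps$ satisfies $|\cA|+1\ge2^p/p^2$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.}
The main part is (b). If one fixes the bias and then picks a circuit with large gain, the circuit may lie on the favored types, where it does little damage. We therefore choose the circuit first. A dimension count gives a circuit whose signs almost agree with a parity function. If no bias makes this circuit harmful, then a generating polynomial of the circuit is very small on the real interval $[\lambda,1]$. By analytic continuation it is small on a disc around the origin, which contradicts the agreement with the parity. The proof is in Section~\ref{sec:phase}.

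\subsection{A sharp threshold for intersections of at most $r$ groups}
Let $\cA_r$ consist of the sets $\{x: x_s=1\text{ for all }s\in S\}$ with $1\le|S|\le r$. The cases $r=1$ and $r=p$ correspond to the two kinds of constraints compared in \cite{MPV22}. For $0<u<1$, let
\[
\Lambda:=\log\frac1\beta,\qquad T:=\frac{1-\beta}{1+\beta},\qquad W:=\sqrt{T^2+u^2(1-T^2)},
\]
\begin{equation}\label{eq:F}
F(u):=\frac\Lambda2\sqrt{1-u^2}+\artanh W-u\artanh\frac uW .
\end{equation}
We will see that $F$ decreases strictly from $\Lambda$ to $\log\frac{1-\beta}{2\lambda}$. Define $\rho(\beta):=\sup\{u:F(u)>0\}$. Thus $\rho(\beta)$ is the zero of $F$ if $\beta>\beta_c$, and equals $1$ otherwise.

\begin{theorem}\label{thm:order}
Fix $\beta\in(0,1)$ and $\delta>0$. As $p\to\infty$,
\[
\cR(\cA_r,\beta)\to
\begin{cases}
0&\text{if } r\le(\rho(\beta)-\delta)p,\\
1&\text{if } r\ge(\rho(\beta)+\delta)p.
\end{cases}
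\]
\end{theorem}
Numerically, $\rho(0.9)\approx0.117$, $\rho(1/2)\approx0.67$ and $\rho(1/4)\approx0.965$. The last two values of $\beta$ are those used in the simulations of \cite{CMV20}.

\smallskip\noindent\emph{Proof sketch.}
For $r=up$, the largest gain per unit of transfer is the error of the best degree-$r$ approximation to $k\mapsto\beta^k$ on $\{0,\dots,p\}$. Most of a transfer can be placed on types that belong to about $\frac12(1+\sqrt{1-u^2})p$ groups, but not on types that belong to more. Up to subexponential factors, $e^{pF(u)}$ is the ratio of the gain to the bias factor of these types. The proof is in Section~\ref{sec:order}.

\section{Discussion and limitations}
The lower bounds are worst-case statements. The pool is chosen after the list, the utilities take two values, and the selection rate is a small constant. The bounds say that a short list cannot be relied on for all pools. A short list may still work well on a particular pool.

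The lower bounds also concern the two-sided proportional constraints \eqref{eq:cons}. They do not cover quota levels tuned to an estimate of the bias, or interventions that rescale the observed scores. They assume that the ranker optimizes exactly. Indeed, the damage occurs because a small gain on favored types outweighs a large loss on types that the ranker barely values.

The upper bounds take $m\to\infty$ with $p$ fixed. The lists in Theorems~\ref{thm:exp}(b) and~\ref{thm:phase}(a) are random and hard to interpret; their role is to show how far the lower bounds can be pushed. Like \cite{KR18,CMV20,MPV22}, we assume that all types have the same distribution of latent utility.

\section{Conclusion and future directions}
In the worst case, proportional representation needs exponentially many categories to undo compounding bias. For strong enough bias it needs $2^p$ of them, up to a polynomial factor. The transition to this regime occurs between $10^{-8}$ and $\beta_c$. We did not optimize the first constant, and we conjecture that $\beta_c$ is the truth. Parts (a) and (c) of Theorem~\ref{thm:phase} point to this value, but they concern different classes of lists, since the list in (a) need not be symmetric. It is also open how many categories are needed if the list may depend on the composition of the pool.

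\section{Proofs}
We write $|x|$ for the Hamming weight, $d$ for the Hamming distance, $\bar y$ for the complement of $y$, and $\chi_S(x):=(-1)^{\sum_{s\in S}x_s}$. A \emph{slice} is a set $\{x:|x|=j\}$. The \emph{mass} of a set $E$ under a vector $\psi$ is $|\psi|(E):=\sum_{x\in E}|\psi(x)|$.

For $y\in X$, let $b_y(x):=\beta^{|x\wedge y|}$. Since $b$ is affine in each $\beta_s$, every $b\in\cB(\beta)$ is a convex combination of the $b_y$. We also have
\begin{equation}\label{eq:sym}
\lambda^{d(x,y)}=\lambda^{|y|-|x|}\,b_{\bar y}(x).
\end{equation}
In particular, on a slice, $b_{\bar y}$ is a positive multiple of $\lambda^{d(\cdot,y)}$.

\subsection{Useful lemmas}
\begin{lemma}[Duality]\label{lem:dual}
Let $Y\subseteq X$, $g:Y\to\mathbb R$ and $\omega:Y\to(0,\infty)$. If $\theta:=\min_{c\in V}\max_Y|g-c|/\omega$ is positive, then some circuit $\psi$ supported on $Y$ has $\ip\psi g=\theta\ip{|\psi|}\omega$.
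\end{lemma}
\begin{proof}
By linear programming duality, $\theta$ is the maximum of $\ip\psi g/\ip{|\psi|}\omega$ over nonzero $\psi\in V^\perp$ supported on $Y$. Every vector in a subspace is a sum of circuits whose nonzero entries have the same signs as its own~\cite{Roc69}. The numerator and the denominator are both additive over such a sum, so a circuit attains the maximum.
\end{proof}

\begin{lemma}[When a list fails]\label{lem:fail}
Let $\psi\in V^\perp$ have $\|\psi\|_1=1$, let $b\in\cB(\beta)$ have $G:=\ip\psi b>0$, and let $K>1$. Put
\[
\Low:=\{x:\psi(x)<0,\ Kb(x)<G\},\qquad \High:=\{x:\psi(x)<0,\ Kb(x)\ge G\}.
\]
If $\psi$ is a circuit, then
\[
\cR(\cA,\beta)\le4\,|\psi|(\High)+2/K.
\]
The same bound holds whenever $c:=b+G\,\mathbf 1_{\Low}/|\psi|(\Low)$ agrees with a member of $V$ on the support of $\psi$.
\end{lemma}
\begin{proof}
The negative entries of $\psi$ have mass $1/2$. The bound is trivial if $\Low$ is empty, so assume that it is not. We have $\ip\psi c=0$. If $\psi$ is a circuit, the restriction of $V$ to its support is exactly the hyperplane orthogonal to $\psi$. So in both cases we may regard $c$ as a member of $V$. It satisfies $c>Kb$ on $\Low$, and $c=b$ on the rest of the support.

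Fix $\eta\in(0,1)$. Let $\mu$ equal $|\psi|/Z$ on $\Low$, $2|\psi|/Z$ on $\High$, and $\eta\psi/Z$ elsewhere, where $Z\ge1/2$ is the normalizing constant. Take $\tau:=\eta/(2+2\eta)$ and $v\equiv1$. A candidate is \emph{strong}, with utility $1$, with probability $\tau/2$, and otherwise has utility $1/K$. With probability $1-o(1)$, the number of strong candidates of each type $x$ is $n\mu(x)/2+o(n)$. We work on this event.

The vector $\mu':=\mu+\psi/Z$ is a distribution, and $\mu'(A)=\mu(A)$ for all $A\in\cA$. Interleave the types so that each prefix of length $k$ has $k\mu'(x)+O(1)$ candidates of type $x$, using the best candidates of each type. Up to $O(1)$, this takes nobody from $\Low$, takes $n\mu(x)/2$ candidates of each type in $\High$, and takes half of the candidates of each type with $\psi(x)>0$. For large $n$ we obtain a feasible ranking $\pi_0$, which contains all but $o(n)$ of the strong candidates outside $\Low$.

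Give a candidate $i$ of type $x$ the surplus $\hat w_i-c(x)/K$. On $\Low$ the surplus is at most a negative constant. Outside $\Low$ it is positive for strong candidates and zero for the others. Hence the total surplus of $\pi_0$ is within $o(n)$ of the sum of all positive surpluses.

Since $c\in V$, the sum of $c$ over any feasible ranking is $n\ip\mu c+O(\Delta)$. So the total surplus of $\tilde\pi$ is at least that of $\pi_0$ minus $o(n)$. It follows that $\tilde\pi$ contains only $o(n)$ candidates from $\Low$, and
\[
\cW(\tilde\pi,w)\le n/K+\mu(X\setminus\Low)\,n/2+o(n),\qquad \cW(\pi^\star,w)\ge n/2-o(n).
\]
Finally, $\mu(X\setminus\Low)\le4|\psi|(\High)+\eta$. Let $\eta\to0$.
\end{proof}

\begin{lemma}[When a list succeeds]\label{lem:succ}
Let $\mathcal P$ be either $\{X\}$, or a partition of $X$ into categories such that every category lies inside one part. Suppose that for each $B\in\mathcal P$ and $y\in X$ there is $a=a(B,y)>0$ such that all $\psi\in V^\perp$ supported on $B$ satisfy
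\[
\text{(i)}\ \ |\ip\psi{b_y}|\le\eps a\|\psi\|_1,
\qquad\qquad
\text{(ii)}\ \ |\psi|(\{b_y<a\})\le\eps\|\psi\|_1 .
\]
Then $\cR(\cA,\beta)\ge1-4\eps$.
\end{lemma}
\begin{proof}
Fix an instance. Implied constants may depend on it, on $\cA$ and on the numbers $a(B,y)$. Put $k':=\min(k,\Delta)$ and $v_{n+1}:=0$, so that $\sum_k(v_k-v_{k+1})k'=\sum_{j\le\Delta}v_j$.

Sort the pool as $w_{(1)}\ge\dots\ge w_{(m)}$, breaking ties at random, and let $\pi^\star$ consist of the first $n$ candidates. The types appear in uniformly random order. By Hoeffding's inequality for sampling without replacement~\cite{Hoe63}, with probability $1-o(1)$ the number $N_k(x)$ of candidates of type $x$ among the first $k$ is within $n^{0.6}$ of $\mu(x)k$, for all $k$ and $x$. We work on this event.

We may assume that $\tilde\pi$ uses the first candidates of each type, in sorted order. Making this change preserves feasibility and does not decrease the contribution of any type. By optimality, it leaves each contribution unchanged.

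\smallskip\noindent\emph{Step 1: a comparison inside each part.}
Fix $B\in\mathcal P$ with $\mu(B)>0$. Refill the positions that $\tilde\pi$ gives to $B$ with the members of $B$ in sorted order. A category $A\subseteq B$ with $\mu(A)=\mu(B)$ keeps its counts. The counts of any other category $A\subseteq B$ deviate from $\mu(A)k$ by at most $\Delta\mu(A)/\mu(B)+O(n^{0.6})$, which is at most $\Delta$ for large $n$. So the new ranking is feasible. Its first $k$ positions and those of $\pi^\star$ differ in $O(k')$ members of $B$.

Let $\Gamma_{k,B}$ be the sum of $\hat w_i$ over the members of $B$ in the first $k$ positions of $\tilde\pi$, minus the same sum for $\pi^\star$. The optimality of $\tilde\pi$ gives
\begin{equation}\label{eq:opt}
\sum\nolimits_k(v_k-v_{k+1})\,\Gamma_{k,B}\ge-O\Big(\sum\nolimits_{j\le\Delta}v_j\Big).
\end{equation}

\noindent\emph{Step 2: one prefix.}
Let $\phi_k(x)$ be the number of candidates of type $x$ in the first $k$ positions of $\tilde\pi$, minus $N_k(x)$. Let $\ell_k(x)$ be the sum of $|w_i-w_{(k)}|$ over the candidates of type $x$ that lie in exactly one of the two prefixes. The latent utility lost in this prefix is $\sum_x\ell_k(x)$, and
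\[
\Gamma_{k,B}=w_{(k)}\ip{\phi_k\mathbf 1_B}{b}-\sum\nolimits_{x\in B}b(x)\ell_k(x).
\]
Let $\bar w_k$ be the average of $w_{(1)},\dots,w_{(k)}$. We claim that
\begin{equation}\label{eq:ell}
\ell_k(x)\le\bar w_k|\phi_k(x)|+O(k').
\end{equation}
If $\phi_k(x)\ge0$, each term of $\ell_k(x)$ is at most $w_{(k)}\le\bar w_k$. Otherwise the missing candidates are the worst $|\phi_k(x)|$ of the $N_k(x)$ candidates of type $x$ in the prefix of $\pi^\star$. By summation by parts, these $N_k(x)$ candidates have total utility $\mu(x)k\bar w_k+O(n^{0.6})=N_k(x)\bar w_k+O(n^{0.6})$. Together with $\ell_k(x)\le k$, this proves \eqref{eq:ell}.

The vector $\phi_k\mathbf 1_B$ has sum $O(k')$ on every category and on $X$. It is therefore within $O(k')$ of a vector of $V^\perp$ supported on $B$, and it satisfies (i) and (ii) up to an additive $O(k')$. By (ii) and \eqref{eq:ell}, the types in $B$ with $b_y<a(B,y)$ contribute at most $\eps\bar w_k|\phi_k|(B)+O(k')$ to $\sum_{x\in B}\ell_k(x)$. Hence, for each $y$,
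\[
w_{(k)}\ip{\phi_k\mathbf 1_B}{b_y}-\sum_{x\in B}b_y(x)\ell_k(x)
\le a(B,y)\Big(2\eps\bar w_k|\phi_k|(B)-\sum_{x\in B}\ell_k(x)\Big)+O(k').
\]
Average over $y$ with the weights that express $b$ as a convex combination of the $b_y$. This gives the same bound for $\Gamma_{k,B}$, with $a(B,y)$ replaced by a positive number $\bar a_B$ that does not depend on $k$.

\smallskip\noindent\emph{Step 3: summing.}
Insert this bound in \eqref{eq:opt}, divide by $\bar a_B$, and sum over $B$. Since $\|\phi_k\|_1\le2k$,
\[
\cW(\pi^\star,w)-\cW(\tilde\pi,w)\le4\eps\,\cW(\pi^\star,w)+O\Big(\sum\nolimits_{j\le\Delta}v_j\Big).
\]
The excluded event contributes $o(\sum_jv_j)$ to the expected loss, and $\eE\,\cW(\pi^\star,w)\ge\eE[w_1]\sum_jv_j$. The lemma follows from \eqref{eq:disc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}\label{sec:exp}
\paragraph{Part (a).}
Fix $y$ and let $\theta:=\min_{c\in V}\max_X|b_y-c|/b_y$. A small positive constant $c$ shows that $\theta<1$. Put $\kappa:=(1+\theta)/(1-\theta)$. Rescaling a minimizer gives $c_y\in V$ with $b_y\le c_y\le\kappa b_y$.

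We claim that $\kappa\le33/\eps^2$. If $\theta>0$, Lemma~\ref{lem:dual} gives a circuit $\psi=\psi^+-\psi^-$ with $\|\psi\|_1=1$ and $\ip{\psi^+}{b_y}=\kappa\ip{\psi^-}{b_y}$. Thus $G=(\kappa-1)\ip{\psi^-}{b_y}$, and Markov's inequality gives $|\psi|(\High)\le K/(\kappa-1)$. Lemma~\ref{lem:fail} with $K=4/\eps$ yields $\eps\le16/(\eps(\kappa-1))+\eps/2$, which proves the claim.

The matrix $M_{yx}:=\lambda^{|y|-|x|}c_{\bar y}(x)$ has rank at most $\dim V$. By \eqref{eq:sym}, its entries lie between $\lambda^{d(x,y)}$ and $(33/\eps^2)\lambda^{d(x,y)}$. Hence
\[
|\cA|+1\ge\operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\|M\|_F^2}\ge\frac{4^p}{(33/\eps^2)^2\,2^p(1+\beta)^p}.
\]

\paragraph{Part (b).}
Let $S$ contain each group independently with probability $(1-\lambda)/2$, so that $\eE\,\chi_S(z)=\lambda^{|z|}$. Draw $N:=\lceil32(p+1)\beta^{-p}/\eps^2\rceil$ such sets $S_1,\dots,S_N$. By Hoeffding's inequality and a union bound, with positive probability
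\[
\Big|\frac1N\sum_i\chi_{S_i}(z)-\lambda^{|z|}\Big|\le\frac\eps4\lambda^p\qquad\text{for all }z\in X.
\]
Let $\cA$ consist of the slices and their intersections with the sets $\{\chi_{S_i}=-1\}$. Taking $z=x\oplus\bar y$ shows that $\lambda^{d(\cdot,\bar y)}$ is within $\eps\lambda^p/4$ of $V$ in the maximum norm. This function is everywhere at least $\lambda^p$. By \eqref{eq:sym}, Lemma~\ref{lem:succ} applies to the partition into slices with $\eps/4$ in place of $\eps$, and the set in (ii) is empty. \qed

\subsection{Proof of Theorem~\ref{thm:phase}}\label{sec:phase}
\subsubsection{Part (a): exponentially fewer categories suffice}
Fix a small $\eta>0$, and let $q:=e^{-2\eta^2p}$ and $N_0:=q2^p$. We use Lemma~\ref{lem:succ} with the partition into slices. On each slice we rescale $b_y$ to $\lambda^{d(\cdot,\bar y)}$ and take $a:=\lambda^{(1/2+\eta)p}$.

\paragraph{Condition (i).}
We have $\lambda^{|z|}=\sum_S\theta_S\chi_S(z)$, where $\theta_S=(\frac{1-\lambda}2)^{|S|}(\frac{1+\lambda}2)^{p-|S|}$. Keep all terms with $|S|<(1/2-\eta)p$; there are at most $N_0$ of them. Every other term has
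\[
\theta_S\le\theta^*:=2^{-p}(1-\beta)^{p/2}\Big(\frac{1+\lambda}{1-\lambda}\Big)^{\eta p}.
\]
Keep each of these independently with probability $q$, and multiply it by $1/q$ if it is kept. By Hoeffding's inequality, the error at a given $z$ exceeds $\sqrt{p2^p}\,\theta^*/q$ with probability at most $2e^{-2p}$. With probability at least $1/2$, at most $3N_0$ terms are kept in total. So for large $p$ there is an outcome with at most $3N_0$ terms whose error, divided by $a$, is everywhere at most
\[
\sqrt p\,\Big(\frac{1-\beta}{2\lambda}\Big)^{p/2}e^{O(\eta p)}.
\]
The implied constant depends only on $\beta$. Since $\beta>\beta_c$, this quantity is exponentially small when $\eta$ is small. Include in $\cA$ the slices and their intersections with $\{\chi_S=-1\}$ for the kept sets $S$. Then (i) holds with $1/(p-1)$ in place of $\eps$, for large $p$.

\paragraph{Condition (ii).}
The set $E_y:=\{x:d(x,\bar y)>(1/2+\eta)p\}$ has at most $N_0$ elements. Take $p^2$ independent uniformly random maps $h_i:X\to\{1,\dots,\lceil p^2N_0\rceil\}$. Say that $x$ \emph{collides} under $h_i$ if $h_i(x)\in h_i(E_y\setminus\{x\})$. This has probability at most $p^{-2}$. The probability that $x$ collides under $p$ or more maps is at most $\binom{p^2}{p}p^{-2p}\le1/p!$. Since $4^p/p!\to0$, we can fix maps for which this happens for no pair $(x,y)$. Add to $\cA$ the intersections of their fibers with the slices.

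Let $\psi\in V^\perp$. If $x\in E_y$ does not collide under $h_i$, then $|\psi(x)|$ is at most the mass of the other points in its fiber. Sum this over all such pairs $(x,i)$. Each $x\in E_y$ is counted at least $p^2-p$ times. Any other point is charged at most once for each map under which it collides, hence at most $p$ times. So $|\psi|(E_y)\le\|\psi\|_1/(p-1)$.

The list has $O(p^5N_0)$ categories, and Lemma~\ref{lem:succ} completes the proof. \qed

\subsubsection{Part (b): a lower bound for all lists}
Let $\gamma:=\eps/12$, and let $D$ be the least integer with $1.79^D>27\gamma^{-6}$. Then $D=O(\log(2/\eps))$ and $\lambda^{2D}<\gamma^2/2$. Choose greedily a subset $Y$ of the largest slice whose points are at distance at least $2D$ from each other. It has $|Y|\ge2^p/(p+1)^{2D}$. It suffices to prove that $\dim V>\gamma|Y|/2$. Suppose not.

\paragraph{Step 1: a circuit that follows a parity.}
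Let $\Pi$ be the orthogonal projection of $\mathbb R^Y$ onto the restriction of $V$. For a uniformly random $S$, we have $\eE\|\Pi\chi_S\|_2^2=\operatorname{tr}\Pi\le\gamma|Y|/2$. So for some $S$, every $c\in V$ satisfies $\max_Y|\chi_S-c|\ge\sqrt{1-\gamma/2}\ge1-\gamma/2$. Lemma~\ref{lem:dual} gives a circuit $\psi$ on $Y$ with $\|\psi\|_1=1$ and $\ip\psi{\chi_S}\ge1-\gamma/2$. Write $\nu:=|\psi|$, a probability distribution. The function $\nu-\psi\chi_S$ is nonnegative and has sum at most $\gamma/2$. Therefore
\begin{equation}\label{eq:signal}
\sum_{x\in E}\psi(x)\chi_S(x)\ge\nu(E)-\gamma/2\qquad\text{for every }E\subseteq X.
\end{equation}

\paragraph{Step 2: consequences of the guarantee.}
For $y\in X$, let
\[
G(y):=\sum_x\psi(x)\lambda^{d(x,y)},\qquad U_y:=\{x:\lambda^{d(x,y)}\ge\gamma|G(y)|\}.
\]
We claim that $\nu(U_y)>2\gamma$. This is clear if $G(y)=0$. Otherwise, since $Y$ lies in a slice, we can apply Lemma~\ref{lem:fail} to $\pm\psi$ and $b_{\bar y}$ with $K=1/\gamma$. It gives $12\gamma=\eps\le4\nu(U_y)+2\gamma$, and the claim follows.

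Next, every point has $\nu$-mass less than $\gamma$. Indeed, suppose that $\nu(y)\ge\gamma$, and take the sign of $\pm\psi$ that is positive at $y$. The gain is then at least $\gamma-\lambda^{2D}>K\lambda^{2D}$, while $\lambda^{d(x,y)}\le\lambda^{2D}$ for all other $x\in Y$. So $\High$ is empty, and Lemma~\ref{lem:fail} gives the false inequality $\eps\le2\gamma$.

Let $r$ be the least radius of a closed Hamming ball with $\nu$-mass at least $\gamma$, and let $x^0$ be the center of such a ball. A ball of radius less than $D$ contains at most one point of $Y$, so $r\ge D$.

For each $x\in U_y$, the points of $U_y$ at distance at least $r$ from $x$ have mass more than $\gamma$. Summing over these pairs gives, for every $y$,
\begin{equation}\label{eq:pairs}
\gamma^3|G(y)|\le\sum_{x,x':\,d(x,x')\ge r}\nu(x)\nu(x')\,\lambda^{(d(x,y)+d(x',y))/2}.
\end{equation}

\paragraph{Step 3: a polynomial that is small on an interval.}
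Let $j(x)$ be the number of coordinates in $S$ on which $x$ and $x^0$ differ, and let
\[
f(z):=\sum_x\psi(x)z^{j(x)}.
\]
Then $|f|\le1$ on the closed unit disc. Fix a real $z\in[\lambda,1]$, and put $z_s:=z$ for $s\in S$ and $z_s:=1$ otherwise. Define nonnegative weights $g(y):=\prod_sg_s(y_s)$ by
\[
g_s(x^0_s):=\frac{1-\lambda z_s}{1-\lambda^2},\qquad g_s(1-x^0_s):=\frac{z_s-\lambda}{1-\lambda^2}.
\]
The sum $\sum_yg(y)\lambda^{(d(x,y)+d(x',y))/2}$ is a product over the coordinates. The factor of coordinate $s$ is
\[
1\ \text{ if }x_s=x'_s=x^0_s,\qquad
z_s\ \text{ if }x_s=x'_s\ne x^0_s,\qquad
\sqrt\lambda\,\frac{1+z_s}{1+\lambda}\ \text{ if }x_s\ne x'_s.
\]
The case $x=x'$ shows that $f(z)=\sum_yg(y)G(y)$. All three factors are at most $1$, and the last is at most $2\beta^{1/4}\le0.02$. So \eqref{eq:pairs} gives
\begin{equation}\label{eq:slit}
|f(z)|\le\delta_0:=\gamma^{-3}(0.02)^r\qquad\text{for }z\in[\lambda,1].
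\end{equation}

\paragraph{Step 4: analytic continuation.}
We show that $|f(z)|\le\delta_0^{1/3}$ for all complex $z$ with $|z|\le0.33$. We may assume that $\delta_0<1$. The map $\zeta\mapsto z(\zeta):=(\zeta^2+\lambda)/(1+\lambda\zeta^2)$ sends the closed upper half of the unit disc onto the closed unit disc, and sends $[-1,1]$ onto $[\lambda,1]$. The bounded harmonic function
\[
\omega(\zeta):=1-\frac2\pi\arg\frac{1+\zeta}{1-\zeta}
\]
equals $1$ on the open diameter and $0$ on the open semicircle. By \eqref{eq:slit} and the maximum principle, $\log|f(z(\zeta))|\le\omega(\zeta)\log\delta_0$. If $|z|\le0.33$, then $|\zeta|^2\le0.33+\lambda<1/3$. Hence $\omega(\zeta)\ge1-\frac4\pi\arctan|\zeta|\ge1/3$, as required.

Now apply \eqref{eq:signal} to $E=\{x:j(x)\le r\}$, which contains the ball of radius $r$ around $x^0$. Since $\chi_S(x)=\chi_S(x^0)(-1)^{j(x)}$, the coefficient of $z^r$ in $f(-z)/(1-z)$ has absolute value at least $\gamma/2$. Cauchy's estimate on the circle $|z|=0.33$ gives
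\[
\frac\gamma2\le\frac{\delta_0^{1/3}}{0.67\cdot(0.33)^r}.
\]
Cubing and using $0.33^3/0.02>1.79$, we obtain $1.79^r\le27\gamma^{-6}$. This contradicts $r\ge D$. \qed

\subsubsection{Part (c): symmetric lists}
Let $L:=\lfloor p/2\rfloor$. We use the following standard fact (see, e.g., \cite{Fil16}). Under permutations of the coordinates, the space of functions on the slice $|x|=L$ is a direct sum of inequivalent irreducible subspaces $H_0,\dots,H_L$. The space $H_j$ is spanned by the products $\prod_{i\le j}(x_{s_i}-x_{t_i})$ with $2j$ distinct indices, and has dimension $\binom pj-\binom p{j-1}$.

Since $\cA$ is symmetric, the restriction of $V$ to this slice is a sum of some of the $H_j$. Let $r$ be the largest index that occurs. If $r\ge L-1$, then $\dim V\ge\binom pr/(p+1)\ge2^p/p^2$ for large $p$, and we are done. Assume that $r\le L-2$.

For $\ell\le L-1$, let $Q_\ell$ be the set of points of the slice with $x_{2i-1}+x_{2i}=1$ for all $i\le L$, and $x_{2i-1}=1$ for $\ell<i\le L$. This is an $\ell$-dimensional cube. Put $\xi_i:=x_{2i-1}-x_{2i}$. We claim that $V$ restricts on $Q_\ell$ to the space of all polynomials of degree at most $r$ in $\xi_1,\dots,\xi_\ell$.

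One inclusion is clear. For the other, take a monomial $\prod_{i\in I}\xi_i$ with $|I|\le r$. Since $\xi_L=1$ on $Q_\ell$, we may add $L$ to $I$ if needed to make $r-|I|$ even. On $Q_\ell$ we have, for $i\ne j$,
\[
1=\xi_i\xi_j-2(x_{2i-1}-x_{2j-1})(x_{2i}-x_{2j}).
\]
Multiply the monomial by $(r-|I|)/2$ such expressions, on disjoint pairs of indices outside $I$. The result lies in $H_r$, which proves the claim.

Let only the groups $1,3,\dots,2\ell-1$ be biased. If $r<\sqrt p$, apply the proof of Theorem~\ref{thm:exp}(a) to the cube $Q_{L-1}$. There $V$ has dimension at most $(p+1)^{\sqrt p}$, which contradicts $\cR(\cA,\beta)\ge\eps$ for large $p$.

If $r\ge\sqrt p$, take $\ell=r+1$ and let $k(x):=\sum_{i\le\ell}x_{2i-1}$. By the claim, the vector $\psi:=2^{-\ell}(-1)^{k(x)}$ on $Q_\ell$ is a circuit. For $b=\beta^{k(x)}$ its gain is $G=((1-\beta)/2)^\ell$. Since $\beta<\beta_c$, this exceeds $\beta^{\ell/2}$ by a factor exponential in $\ell$. So with $K=\ell$, the set $\High$ lies in $\{k\le(1/2-\eta)\ell\}$ for some $\eta=\eta(\beta)>0$ and all large $\ell$. Its mass tends to $0$, and Lemma~\ref{lem:fail} again contradicts $\cR(\cA,\beta)\ge\eps$. \qed

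\subsection{Proof of Theorem~\ref{thm:order}}\label{sec:order}
For the list $\cA_r$, the space $V$ consists of the polynomials of degree at most $r$ on $X$.

\subsubsection{Notation and estimates}
For $0\le s<1$, let $e_s:=(1-\sqrt{1-s^2})/2$ and $I_s:=[e_s,1-e_s]$, and let $\omega_s$ be the arcsine distribution on $I_s$. For $0<u<1$, put $\sigma_u:=\int_0^u\omega_s\,ds$. This measure has total mass $u$, and its density at $t$ is
\[
\frac2\pi\arcsin\min\Big\{1,\frac u{2\sqrt{t(1-t)}}\Big\}.
\]
The density is positive, is at most $1$, and equals $1$ on $[0,1]\setminus I_u$.

Write $U_\sigma(t):=\int\log|t-t'|\,d\sigma(t')$. The classical formula for the potential of an arcsine distribution gives, for all real $t$,
\begin{equation}\label{eq:pot}
U_{\sigma_u}(t)=C_u+\int_0^u\arcosh\max\Big\{1,\frac{|1-2t|}{\sqrt{1-s^2}}\Big\}\,ds,
\qquad C_u:=\int_0^u\log\frac{\sqrt{1-s^2}}4\,ds.
\end{equation}
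So $U_{\sigma_u}$ equals $C_u$ on $I_u$, and increases strictly with the distance from $I_u$.

Let $\sigma$ be a measure on $[0,1]$ with density at most $1$. We say that sets $J=J_p\subseteq\{0,\dots,p\}$ \emph{follow} $\sigma$ if $\frac1p\sum_{k\in J}\delta_{k/p}$ converges weakly to $\sigma$. Such sets exist: take the integers $k$ at which $\lfloor p\,\sigma[0,k/p]\rfloor$ increases. We may also add or remove any $o(p)$ points. Uniformly in $k\in\{0,\dots,p\}$,
\begin{equation}\label{eq:prod}
\prod_{j\in J\setminus\{k\}}\frac{|j-k|}p=\exp\big(p\,U_\sigma(k/p)+o(p)\big).
\end{equation}
This follows from weak convergence after truncating the logarithm. Indeed, the points of $J$ are distinct integers, so those within $\eta p$ of $k$ contribute $O(p\eta\log(1/\eta))$ to the logarithm of the product.

For $k\in J$, define
\[
\psi_J(k):=\prod_{j\in J\setminus\{k\}}\frac p{j-k},\qquad\text{and let}\quad G_J:=\sum_{k\in J}\psi_J(k)\beta^k .
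\]
The vector $\psi_J$ is a multiple of the divided difference on $J$. Thus a function on $J$ is orthogonal to $\psi_J$ if and only if it agrees with a polynomial of degree at most $|J|-2$.

\begin{lemma}\label{lem:gain}
Suppose that $J$ follows a nonzero $\sigma$, and that the strictly convex function $z\mapsto-\Lambda z-U_\sigma(z)$ attains its minimum $\Phi(\sigma)$ over $(-\infty,0)$ at a point $z^*$. Then $G_J=\exp(p\,\Phi(\sigma)+o(p))$.
\end{lemma}
\begin{proof}
We have $\int(t-z^*)^{-1}d\sigma(t)=\Lambda$. So for large $p$ there is $z=z^*+o(1)$ with $\sum_{k\in J}(k-pz)^{-1}=\Lambda$. Let $h$ be the density of a sum of independent exponential variables with rates $k-pz$, for $k\in J$. The usual formula for this density gives
\[
h(\Lambda)=\prod_{k\in J}(k-pz)\sum_{k\in J}\frac{\beta^{k-pz}}{\prod_{j\in J\setminus\{k\}}(j-k)},
\qquad\text{that is,}\qquad
G_J=\frac{\beta^{pz}\,h(\Lambda)}{p\prod_{k\in J}(k/p-z)}.
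\]
The density $h$ is at most any one of the rates, so it is $O(p)$. Its mean is $\Lambda$, so half of its mass lies in $[0,2\Lambda]$ and $\max h\ge1/(4\Lambda)$. It is log-concave, and a log-concave density on the line is at least $1/e$ times its maximum at its mean~\cite{Fra97}. Hence $h(\Lambda)=e^{o(p)}$.
\end{proof}

The hypothesis holds for $\sigma_u$, because $\int(t-z)^{-1}d\sigma_u(t)$ increases from $0$ to $\infty$ on $(-\infty,0)$. It also holds for all $\sigma$ close to $\sigma_u$ in total variation, and $\Phi$ is continuous there. Substituting $z=(1-\zeta)/2$ and using \eqref{eq:pot},
\begin{equation}\label{eq:min}
\Phi(\sigma_u)+C_u+\Lambda(1-e_u)
=\min_{\zeta>1}\Big[\frac\Lambda2\big(\zeta+\sqrt{1-u^2}\big)-\int_0^u\arcosh\frac\zeta{\sqrt{1-s^2}}\,ds\Big].
\end{equation}
Integration by parts shows that the integral equals
\[
u\arcosh\frac\zeta{\sqrt{1-u^2}}+\zeta\arsinh\frac u{\sqrt{\zeta^2-1}}-\artanh\frac{u\zeta}{\sqrt{\zeta^2-1+u^2}}.
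\]
The minimum is attained where $\arsinh(u/\sqrt{\zeta^2-1})=\Lambda/2$. Since $T=\tanh(\Lambda/2)$, this means $\zeta=W/T$ and $\sqrt{\zeta^2-1+u^2}=u/T$. Substituting shows that \eqref{eq:min} equals $F(u)$. The bracket in \eqref{eq:min} decreases strictly in $u$, and hence so does $F$. From \eqref{eq:F}, its limits at $0$ and $1$ are $\Lambda$ and $\log(T/\sqrt{1-T^2})=\log\frac{1-\beta}{2\lambda}$.

\subsubsection{Above the threshold}
This case arises only if $\rho(\beta)<1$. Fix $u<1$ with $\rho(\beta)<u<\rho(\beta)+\delta$, so that $F(u)<0$. Let $J$ follow $\sigma_u$ and contain every $k$ with $k/p\notin I_u$. Then $|J|\le r$ for large $p$. Fix $0<\eta<\min\{e_u,-F(u)/\Lambda\}$. We check the conditions of Lemma~\ref{lem:succ} with $\mathcal P=\{X\}$ and $a:=\beta^{(1-e_u+\eta)p}$.

\paragraph{Condition (i).}
Let $c$ be the polynomial of degree less than $|J|$ that interpolates $\beta^k$ on $J$. For $k\notin J$, pairing the error with $\psi_{J\cup\{k\}}$ gives
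\[
\beta^k-c(k)=G_{J\cup\{k\}}\prod_{j\in J}\frac{j-k}p .
\]
Here $k/p\in I_u$, and $J\cup\{k\}$ follows $\sigma_u$ for any choice of $k=k_p$. By \eqref{eq:prod}, Lemma~\ref{lem:gain} and \eqref{eq:min}, the error is uniformly at most
\[
\exp\big(p(\Phi(\sigma_u)+C_u)+o(p)\big)=a\exp\big(p(F(u)+\Lambda\eta)+o(p)\big)=o(a).
\]
Since $x\mapsto c(|x\wedge y|)$ lies in $V$, condition (i) holds with $\eps=o(1)$.

\paragraph{Condition (ii).}
If $b_y(x)<a$, then $|x|>(1-e_u+\eta)p$. Fix an integer $k\le p$ above this value. All integers in $[k,p]$ lie in $J$, so the Lagrange polynomial of $k$ factors as
\[
q(i):=\prod_{j\in J\setminus\{k\}}\frac{j-i}{j-k}=\binom{p-i}{p-k}q_1(i),
\qquad q_1(i):=\prod_{j\in J,\,j<k}\frac{j-i}{j-k}.
\]
For $|x|=k$, the function $x'\mapsto q_1(|x'|)\prod_{s:x_s=0}(1-x'_s)$ has degree less than $|J|$ and equals $1$ at $x$. So every $\psi\in V^\perp$ satisfies
\[
|\psi(x)|\le\sum_{x'\le x,\ x'\ne x}|q_1(|x'|)|\,|\psi(x')|.
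\]
A point of weight $i<k$ lies below $\binom{p-i}{p-k}$ points of weight $k$. Summing over $x$, we find that the slice of weight $k$ has mass at most $\|\psi\|_1\max_{0\le i<k}|q(i)|$.

If $i\in J$ and $i<k$, then $q(i)=0$. If $i\notin J$, then \eqref{eq:prod} gives $|q(i)|=\exp(p(C_u-U_{\sigma_u}(k/p))+o(p))$. By \eqref{eq:pot}, this is exponentially small, uniformly in $k$. Summing over $k$ gives (ii) with $\eps=o(1)$. Hence $\cR(\cA_r,\beta)\to1$.

\subsubsection{Below the threshold}
By passing to subsequences, we may assume that $r/p\to u<\rho(\beta)$. If $u=0$, then $|\cA_r|=e^{o(p)}$ and Theorem~\ref{thm:exp}(a) applies. Otherwise $F(u)>0$. For a small $\eta\in(0,e_u)$, let $\sigma$ be $\sigma_{u+\eta}$ minus Lebesgue measure on $[0,\eta]$. This is a nonnegative measure of total mass $u$. Let $J$ follow $\sigma$ and have exactly $r+2$ points.

By \eqref{eq:prod}, we have $|\psi_J(k)|=\exp(-pU_\sigma(k/p)+o(p))$, where
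\[
-U_\sigma(t)=-U_{\sigma_{u+\eta}}(t)+\int_0^\eta\log|t-t'|\,dt'.
\]
The first term attains its maximum $-C_{u+\eta}$ at $t_1:=1-e_{u+\eta}$. The second is negative on $[0,1]$ and increases strictly with $|t-\eta/2|$. So $-U_\sigma$ is strictly larger at $t_1$ than its maximum over $[0,t_1-\eta]$.

The set $J$ has points within $o(p)$ of $t_1p$. Hence all but an exponentially small fraction of the mass of $\psi_J$ lies on $k\ge(t_1-\eta)p$. Also, $\|\psi_J\|_1\le\exp(-pC_{u+\eta}+o(p))$. For these values of $k$, Lemma~\ref{lem:gain} gives
\[
\frac{G_J}{\|\psi_J\|_1\,\beta^k}\ge\exp\Big(p\big(\Phi(\sigma)+C_{u+\eta}+\Lambda(t_1-\eta)\big)-o(p)\Big).
\]
As $\eta\to0$, the coefficient of $p$ tends to $F(u)>0$. Fix $\eta$ so that it is positive.

Define $\psi(x):=\psi_J(|x|)\big/\big(\binom p{|x|}\|\psi_J\|_1\big)$ if $|x|\in J$, and $\psi(x):=0$ otherwise. The average of a polynomial of degree at most $r$ over the slice of weight $k$ is a polynomial of degree at most $r$ in $k$. So $\psi\in V^\perp$.

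We apply Lemma~\ref{lem:fail} with $b(x)=\beta^{|x|}$ and $K=p$. On the support of $\psi$, the function $c$ of that lemma depends only on $|x|$, and as a function on $J$ it is orthogonal to $\psi_J$. It therefore agrees there with a polynomial of degree at most $r$, as the lemma requires. The estimates above show that $|\psi|(\High)\to0$. Hence $\cR(\cA_r,\beta)\to0$. \qed

\end{document}
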